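# Subspace Clustering at Coherence Just Above the Squared Inradius Is Hard in the Worst Case, Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal matching pursuit gives subspace-preserving representations of noiseless data whenever the coherence $\mu$ between points of different subspaces is below the squared inradius $r^2$. We show that the constant in this condition is optimal among all polynomial-time algorithms, unless NP = RP. For every fixed $\varepsilon>0$, when $\mu\le(1+\varepsilon)r^2$, it is NP-hard under randomized reductions to find exact subspace-preserving representations for even an $\varepsilon$ fraction of the points, or to reach clustering accuracy $\varepsilon$. This worst-case result holds for uniquely determined, pairwise nearly orthogonal subspaces of one constant dimension, each sampled in general position. Conversely, if $\mu\le Kr^2$ for a constant $K$, a list containing a subspace-preserving representation of each point can be computed in quasi-polynomial time, in any dimension.

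## 1. Introduction

Subspace clustering asks for the segmentation of $N$ points in $\mathbb R^D$ that lie in a union of unknown subspaces $S_1,\dots,S_n$. Sparse subspace clustering (SSC) [2] begins by writing each point as a linear combination of the others. Such a representation is *subspace preserving* if it uses only points from the same subspace.

**Geometric Guarantees.** The standard deterministic guarantees compare the separation between subspaces with the spread of the points within them. For SSC by orthogonal matching pursuit (SSC-OMP), You, Robinson and Vidal [1] proved a guarantee that needs only the data: the coherence $\mu$ must be less than the square of the inradius $r$. The square comes from applying two worst-case estimates in succession, and OMP is a simple greedy method. One might therefore expect a better algorithm to tolerate a much larger coherence.

**Paper Contributions.** We show that this expectation fails in the worst case. For noiseless data and every fixed $\varepsilon\in(0,1)$, we prove the following.

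1. At $\mu\le(1+\varepsilon)r^2$ the data can be **ambiguous**: they can admit two segmentations such that no representation of any point is subspace preserving for both.
2. If the segmentation is promised to be unique, the problem is still **intractable**. Unless NP = RP, no polynomial-time algorithm can guarantee an $\varepsilon$ fraction of subspace-preserving representations, or clustering accuracy $\varepsilon$.
3. At $\mu\le Kr^2$ with $K$ constant, a **list** containing a subspace-preserving representation can be found in quasi-polynomial time. If no point has a sparse representation that is not subspace preserving, the right entry can be identified.

**Related work.** OMP was introduced for subspace clustering in [3]. Geometric conditions for OMP and basis pursuit (BP) appear in [1, 4, 5]. They are unified in [6], which also gives necessary and sufficient conditions for BP. These results concern particular algorithms.

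Covering points by lines is NP-hard [7], and robust subspace recovery has a conditional computational threshold in the fraction of inliers [8]. Neither result controls coherence or inradius. The closest lower bound we know is that of Çivril [9]: under the Unique Games Conjecture, $k$-sparse approximation is hard at coherence $k^{-1+\varepsilon}$. Since $k$ orthonormal vectors have $r^2=1/k$, that result leaves a polynomial gap. It also concerns one signal rather than a self-expressive data set. Lists of sparse representations in incoherent dictionaries were studied combinatorially in [10].

## 2. The Coherence Condition for SSC-OMP

The columns of $X=[x_1,\dots,x_N]$ are unit vectors, divided into groups $\mathcal X^i$ that span subspaces $S_i$ of dimensions $d_i$. A *representation* of $x_j$ is a vector $c$ with $x_j=Xc$ and $c_j=0$. The *accuracy* of a partition into $n$ groups is the fraction of correctly assigned points under the best matching of its groups to the true ones.

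Let $\mu_i$ be the largest value of $|\langle x,y\rangle|$ over data points $x\in\mathcal X^i$ and $y\notin\mathcal X^i$. The *inradius* $r_i$, assumed positive, is the largest $r$ such that $\operatorname{conv}(\pm(\mathcal X^i\setminus\{x\}))$ contains the ball of radius $r$ in $S_i$ for every $x\in\mathcal X^i$. Equivalently, it is the largest number satisfying

$$\max_{y\in\mathcal X^i\setminus\{x\}}|\langle y,v\rangle|\ge r_i\|v\|\qquad(v\in S_i,\ x\in\mathcal X^i).\tag{1}$$

Corollary 1 of [1] states that OMP, run to zero residual, is subspace preserving if

$$\mu_i<r_i^2\qquad\text{for all }i.\tag{2}$$

Every unit vector of $S_i$ is a combination of points of $\mathcal X^i\setminus\{x\}$ with coefficients of $\ell_1$ norm at most $1/r_i$. Writing $P$ for orthogonal projections, we get

$$\|P_{S_i}y\|\le\mu_i/r_i\qquad\text{for every data point }y\notin\mathcal X^i.\tag{3}$$

If (2) holds and any $d_i$ points of $\mathcal X^i$ are independent, the support of each OMP representation spans its subspace. The exact segmentation is then computable in polynomial time.

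## 3. Theoretical Analysis Beyond the Coherence Condition

Fix $\varepsilon\in(0,1)$ and put $Q=\lceil512/\varepsilon^3\rceil$. Let $M$ be the least power of 4 with $M\ge4Q$, and let $t$ be the least number of the form $9^h+1$ with $t\ge4M/\varepsilon$. Set

$$d=t(M-1),\qquad m=tM.$$

Both are $O(\varepsilon^{-7})$. In the hardness result, each point is specified by a rational vector in its direction.

### 3.1. Data with Competing Subspaces

We first construct data that contain many plausible subspaces, overlapping in a prescribed pattern.

**Definition 1.** A *cover system* consists of a finite set of *cells* and a family of $t$-element sets of cells, called *candidates*. Each cell lies in at least one and at most $Q$ candidates, and the bipartite incidence graph has no cycle of length at most 10. An *exact cover* is a family of candidates that partitions the cells.

In particular, two candidates share at most one cell.

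**Lemma 1.** *There are $r,C>0$, depending only on $\varepsilon$, with the following property. Given a cover system, one can construct in randomized polynomial time $M$ points per cell, $N$ in total, in dimension $D\le C\log N$, such that:*

1. *A set of at most $d+1$ points is dependent if and only if it consists of $d+1$ points of one candidate.*
2. *The points of each candidate have inradius at least $r$, and points of different cells have coherence at most $(1+\varepsilon)r^2$.*
3. *Unit vectors in the spans of two disjoint candidates have inner product at most $\varepsilon$.*

The proof is in Appendix A. Each cell starts as a regular simplex, and the simplices within a candidate are mutually orthogonal. We then shift each simplex slightly, so that its vertices can no longer represent one another. Any candidate containing the cell can supply the missing direction. That direction is spread evenly over the candidate's other points, with correlation about $r$ to each. Points of competing candidates therefore have correlation about $r^2$.

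**Corollary 1.** *There is a data set with two segmentations into $d$-dimensional subspaces, both satisfying $\mu_i\le(1+\varepsilon)r_i^2$, such that no representation of any point is subspace preserving for both.*

*Proof.* Appendix B gives a cover system with two exact covers that share no candidate. Apply Lemma 1. A representation within a candidate uses at least $d>M$ points, whereas two candidates share at most $M$ points. ∎

### 3.2. Data with a Unique Segmentation

Ambiguity could be dismissed as an ill-posed case. The next lemma removes it, and arranges for almost every true subspace to encode the same information about a Boolean formula.

**Lemma 2.** *Given a Boolean formula $\psi$ and at most $Q$ distinct binary strings of equal length, one can construct in polynomial time a cover system in which some candidates have labels in $\{1,\dots,Q\}$. If $\psi$ has exactly one satisfying assignment, and it begins with the $a$-th string, then the system has exactly one exact cover. All but a fraction $2Q/t$ of the members of this cover have label $a$.*

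The proof is in Appendix B. Together, the lemmas give the main result, proved in Appendix C.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$, and let $d,m,C$ be as above. Consider noiseless data sets such that:*

- *(a) $\mu_i\le(1+\varepsilon)r_i^2$ for all $i$;*
- *(b) each $S_i$ has dimension $d$ and contains exactly $m$ points, any $d$ of which are independent;*
- *(c) all principal angles between different subspaces have cosine at most $\varepsilon$;*
- *(d) no other collection of $n$ subspaces of dimension $d$ contains the data;*
- *(e) $D\le C\log N$.*

*Unless NP = RP, no randomized polynomial-time algorithm achieves either of the following with probability at least $2/3$ on every such data set, even given $n$ and $d$:*

- *subspace-preserving representations of at least $\varepsilon N$ points;*
- *a partition into $n$ groups with accuracy at least $\varepsilon$.*

For data in general position, the transition is therefore abrupt. Under (2), both success measures can be made 100%. After any fixed multiplicative relaxation of (2), no positive percentage can be guaranteed in polynomial time, unless NP = RP.

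### 3.3. Data without Competing Subspaces

The difficulty in Theorem 1 lies in choosing among equally sparse representations. Up to quasi-polynomial time this is the only obstacle, even when the dimensions are large.

**Theorem 2.** *Suppose the data are noiseless, $\mu_i\le Kr_i^2$ and $r_i\ge r_{\min}>0$ for all $i$, where $K\ge1$ and $r_{\min}$ are given. Using*

$$D\log(2/r_{\min})\,N^{O(K^9\log N)}$$

*real arithmetic operations, including square roots, one can compute for each $x_j\in\mathcal X^i$ a list of representations by independent points, at least one of which is subspace preserving.*

*If every representation of $x_j$ by at most $d_i$ independent points is subspace preserving, then so is the sparsest entry of the list.*

The proof is in Appendix D. Exhaustive search would take $N^{O(d_i)}$ steps. Theorem 2 has no dependence on $d_i$ in the exponent, and it allows points within a subspace to be arbitrarily coherent.

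## 4. Relationships with Other Results

**Residual and Dual Directions.** Theorem 2 of [1] requires points outside $\mathcal X^i$ to have coherence less than $r_i$ with the OMP residual directions in $S_i$. The BP condition of [4] imposes the same bound on dual directions. The geometric universal subspace condition of [6] imposes it on all directions in $S_i$. By (3), the data in Theorem 1 satisfy all three with $r_i$ replaced by $(1+\varepsilon)r_i$ and a non-strict inequality. Unless NP = RP, none of these constants can be improved by any polynomial-time method.

**Intersecting Subspaces.** It is remarked in [1] that (2) can hold for intersecting subspaces. In fact it cannot. Expanding a common unit vector of $S_i$ and $S_k$ in both groups gives $\min(\mu_i,\mu_k)\ge r_ir_k$. This violates (2) for the group with the smaller inradius. Intersections do not explain our lower bound, however, since (c) excludes them.

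## 5. Conclusion and Future Work

Unless NP = RP, SSC-OMP attains the best worst-case constant in the condition $\mu<r^2$ among all polynomial-time algorithms. The hard instances have many subspaces, a small constant inradius, and sampling density $m/d$ close to one. We make no claim about random data or densely sampled subspaces in general position, where the threshold may be different. The algorithm of Theorem 2 is not intended to be practical, and we have not optimized its dependence on $K$.

## Appendix A. Proof of Lemma 1

**The unperturbed configuration.** Let $\mathcal B$ be the set of cells, and assign $M$ coordinates of $\mathbb R^N$ to each. Let $H_c$ consist of the vectors supported on cell $c$ with coordinate sum zero. Put

$$H=\bigoplus_cH_c,\qquad H_A=\bigoplus_{c\in A}H_c,\qquad f_j=P_He_j.$$

Then $\dim H_A=d$ for each candidate $A$, $\|f_j\|^2=1-1/M$, and $\langle v,f_j\rangle=v_j$ for $v\in H$.

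For each cell $c$, assign distinct nonconstant rows of the Sylvester–Hadamard matrix of order $M$ to the candidates $A\ni c$. After normalization these are orthonormal vectors $\phi_{A,c}\in H_c$, with entries $\pm M^{-1/2}$ on $c$.

Since $t-1$ is an odd prime power, Paley's construction [11] gives a $t\times t$ matrix $W$ with zero diagonal, other entries $\pm1$, and $WW^\top=(t-1)I$. Order the cells of each candidate and define

$$g_{A,b}=\frac1{\sqrt{t-1}}\sum_{c\in A}W_{bc}\,\phi_{A,c}\qquad(b\in A).$$

These vectors are rational and orthonormal, and $g_{A,b}$ vanishes on cell $b$.

Let $(u_b)$ be the standard basis of $\mathbb R^{\mathcal B}$. Define $T:H\to H\oplus\mathbb R^{\mathcal B}$ by $Tg_{A,b}=u_b$, and as the identity on the orthogonal complement of all the $g_{A,b}$. Then $\|T\|\le\sqrt Q$, the kernel of $T$ is spanned by the differences $g_{A,b}-g_{A',b}$, and

$$\langle Tv,Tv'\rangle=\langle v,v'\rangle+\sum_b\ \sum_{\substack{A_1,A_2\ni b\\A_1\ne A_2}}\langle v,g_{A_1,b}\rangle\langle v',g_{A_2,b}\rangle.\tag{4}$$

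For $v\in H_c$ and $v'\in H_{c'}$, a term of the sum can be nonzero only if $c,A_1,b,A_2,c'$ is a non-backtracking walk in the incidence graph. In that case call $c,c'$ *linked*. By the condition on cycles, two vertices are joined by at most one non-backtracking walk of length at most 5. Hence at most one term is nonzero. None is nonzero if $c=c'$ or if $c,c'$ share a candidate. In particular, $T$ is an isometry on each $H_A$.

*Coherence.* For $j,j'$ in different cells, (4) gives $|\langle Tf_j,Tf_{j'}\rangle|\le1/((t-1)M)$. After normalization, the coherence is at most

$$\mu_0=\frac1{(t-1)(M-1)}.$$

*Inradius.* Suppose all but one of the coordinates of $v\in H_A$ have absolute value at most 1. The remaining one has absolute value at most $M-1$, so $\|v\|^2\le M(t+M)$. By (1), the normalized vectors $Tf_j$ of a candidate have squared inradius at least

$$r_0^2=\frac1{(t+M)(M-1)}.$$

Thus $\mu_0/r_0^2=(t+M)/(t-1)<1+\varepsilon$.

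*Angles.* Let $A,A'$ be disjoint, and consider a link $c,A_1,b,A_2,c'$ with $c\in A$ and $c'\in A'$. If $A_2\ne A'$, appending $A'$ gives a non-backtracking walk of length 5, which is determined by $c$. There are at most $t$ such links, and likewise at most $t$ with $A_1\ne A$. Disjointness excludes having both $A_1=A$ and $A_2=A'$. For unit vectors $v\in H_A$ and $v'\in H_{A'}$, Cauchy–Schwarz now gives

$$|\langle Tv,Tv'\rangle|\le\frac1{t-1}\sum_{c,c'\text{ linked}}\|P_{H_c}v\|\,\|P_{H_{c'}}v'\|\le\frac{\sqrt{2t}}{t-1}<\varepsilon.$$

**The perturbation.** Let $\delta>0$ be a small rational constant. Choose $\tilde g_{A,b}\in H_A$ within distance $\delta/N$ of $g_{A,b}$, and put

$$E=\sum_{A,b}(\tilde g_{A,b}-g_{A,b})g_{A,b}^\top,\qquad\tilde T=T(I+E)^{-1}.$$

There are at most $Q|\mathcal B|\le N$ terms, so $\|E\|\le\delta$. Also $\tilde T\tilde g_{A,b}=u_b$. For $j$ in cell $b$, define the unnormalized data point

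$$y_j=\tilde Tf_j+\delta u_b.$$

The points of $A$ lie in $\tilde TH_A$, so any $d+1$ of them are dependent.

**Linear dependencies.** Let $Y=[y_1,\dots,y_N]$, let $\mathbf 1_b$ be the indicator of cell $b$, and set

$$k_{A,b}=\mathbf 1_b/M-\delta\tilde g_{A,b}.\tag{5}$$

Direct substitution gives $Yk_{A,b}=0$. These vectors span $\ker Y$. Indeed, subtracting suitable multiples of them from a kernel vector makes all its cell sums zero. What remains lies in $\ker\tilde T$, which is spanned by the vectors $\tilde g_{A,b}-\tilde g_{A',b}=(k_{A',b}-k_{A,b})/\delta$.

Let $J$ be a set of at most $d+1$ points that does not consist of $d+1$ points of one candidate. Then $J$ is independent provided the matrix with columns (5) has full column rank after the rows in $J$ are deleted.

First allow each of the $t$ columns belonging to $A$ to have arbitrary entries on the points of $A$. Such a matrix generically has full column rank if its columns can be matched to distinct rows through their permitted entries [12]. By Hall's theorem, it suffices that any $k$ candidates contain at least $tk$ points outside $J$.

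For $k=1$, there are at least $m-d=t$ such points. For $k\ge2$, the number $\kappa$ of cells in the candidates is at least $\max(tk/Q,\,2t-1)$. Hence

$$M\kappa=\tfrac14M\kappa+\tfrac34M\kappa\ge tk+tM\ge tk+|J|.$$

Generically, the $t\times t$ matrix of cell sums of each candidate's columns is also invertible. Column operations within the candidate turn it into the identity. They preserve rank and put the columns in the form (5) for some $\tilde g_{A,b}\in H_A$.

Thus, for each $J$, some maximal minor is a nonzero polynomial of degree at most $N$ in the $\tilde g_{A,b}$. There are polynomially many sets $J$. By the Schwartz–Zippel lemma, choosing the perturbations at random from a fine rational grid, with polynomially many values per coordinate, gives property 1 with probability at least $1/2$.

**Reducing the dimension.** By the Johnson–Lindenstrauss lemma for sign matrices [13], a scaled random sign matrix $\Phi$ with $D=O(\delta^{-2}\log N)$ rows preserves, with probability at least $1/2$, all inner products among the vectors $\tilde Tf_j$ and $u_b$ to within $\delta$. Take $D\ge d+1$ to be a square. A further small random rational perturbation of $\Phi$ keeps these errors below $2\delta$. By Schwartz–Zippel again, it also preserves the independence of all independent sets of at most $d+1$ points. Each random step can be checked in polynomial time and repeated if necessary.

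The final points are the normalized vectors $\Phi y_j$, and those of $A$ span $\Phi\tilde TH_A$. Every $v\in H_A$ equals $\sum_jv_jf_j$, with at most $m$ terms. The three geometric bounds above therefore change by $O(\delta)$, with constants depending only on $\varepsilon$. The comparisons with $1+\varepsilon$ and $\varepsilon$ were strict. Taking $r$ slightly below $r_0$ and $\delta$ small gives properties 2 and 3. ∎

## Appendix B. Proof of Lemma 2

**Equations.** We use variables in $\{0,1\}$ and equations stating that a sum of at most $Q$ distinct variables equals 1. Negation is encoded by $u+\bar u=1$. The equations

$$\bar u+w+z_1=1,\qquad\bar v+w+z_2=1,\qquad w+z_1+z_2+z_3=1$$

force $w=u\wedge v$ and determine $z_1,z_2,z_3$. Using chains of negations for fan-out, we can encode any circuit so that its inputs determine all variables, and each variable occurs in at most four equations.

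Encode a circuit for $\psi$ and require its output to be 1. Include variables $y_1^0,\dots,y_Q^0$, where $y_a^0$ indicates that the assignment begins with the $a$-th string and is zero if there is no such string. Let $V$ be the number of variables so far plus $Q$, and put $R=tV+1$. For $1\le i\le R$, add the equations

$$y_a^i+\sum_{a'\ne a}y_{a'}^{i-1}=1\qquad(1\le a\le Q),$$

together with $t-Q-2$ copies of $\sum_ay_a^i=1$.

Under the hypothesis of the lemma, this system has exactly one solution, and $y^i=y^0$ for all $i$. Every variable occurs in at most $t-2$ equations, with equality for $y_a^i$ when $1\le i<R$.

**Cells and candidates.** For a variable $v$ with $o$ occurrences, create candidates $v_1^+,\dots,v_t^+$ and $v_1^-,\dots,v_{t-o}^-$. For each pair $(v_i^+,v_j^-)$, create a cell belonging to just these two. Call this the *gadget* of $v$.

For each equation and each $i\le t$, create a cell belonging to $v_i^+$ for every variable $v$ in the equation. Every candidate now has $t$ cells, and every cell lies in between 1 and $Q$ candidates. Give label $a$ to the positive candidates of the variables $y_a^i$.

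**Removing short cycles.** We take a cyclic lift, as is standard for quasi-cyclic codes [14]. Choose a prime $p$ and shifts $\omega(A,b)\in\mathbb Z_p$ for the incidences. Make $p$ copies of each cell and candidate, and let $(A,i)$ contain $(b,i+\omega(A,b))$. Copies inherit labels.

A cycle of length at most 10 in the lift projects to a closed, cyclically non-backtracking walk whose signed sum of shifts is zero. This sum is a nonzero linear form in the shifts. Otherwise, each edge would be traversed equally often in both directions, so the walk would use at most five edges. These would form a bipartite graph of minimum degree two, which must be a 4-cycle. But a non-backtracking walk goes around a cycle in only one direction.

There are polynomially many such walks. Take $p$ larger than their number and larger than 10, and choose the shifts one at a time. Each linear form forbids one value of the last shift on which it depends, so all the forms can be made nonzero. The lift is then a cover system.

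**Exact covers.** Each gadget is connected and contains an 8-cycle, since $t-o\ge2$. This cycle has nonzero total shift and $p$ is prime, so the lifted gadget is connected. An exact cover must therefore contain all its positive candidates and no negative ones, or the reverse. The remaining cells enforce the equations. Hence exact covers correspond bijectively to solutions.

Each stage $1\le i<R$ contributes $pt$ candidates with the correct label and $2p(Q-1)$ others. The remaining $V$ variables contribute at most $ptV$ candidates. The fraction without the correct label is at most

$$\frac{2(Q-1)tV+tV}{t^2V}\le\frac{2Q}t.\qquad∎$$

For Corollary 1, take the lifted gadget of a single variable with no equations. Its positive and negative candidates form the two required covers.

## Appendix C. Proof of Theorem 1

Apply Lemma 2 to a formula and strings satisfying its hypothesis, and then apply Lemma 1. The unique exact cover gives $n=N/m$ groups, which we call the *true* candidates.

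**The promises hold.** Properties (a), (c) and (e) follow from Lemma 1. By its first property, a $d$-dimensional subspace containing more than $d$ data points is the span of a candidate, and contains exactly that candidate's $m$ points. This gives (b). It also shows that $n$ subspaces of dimension $d$ can contain all $nm$ points only if they come from an exact cover, which gives (d).

**Either output gives a short list of candidates.** We construct a list of at most $32n/\varepsilon^2$ candidates. Whenever the assumed algorithm succeeds, it includes at least $\varepsilon n/2$ true ones.

Suppose the output consists of representations. Let a point vote for $A$ if the point and the support of its representation belong to $A$. Such a support has at least $d>M$ points, so each point votes at most once. List the candidates with at least $\varepsilon m/2$ votes. There are at most $2n/\varepsilon$ of them. On success, the true candidates receive at least $\varepsilon nm$ votes and at most $m$ each, so at least $\varepsilon n/2$ of them are listed.

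Suppose the output is a partition. Call a group *small* if it has at most $4m/\varepsilon$ points. List the candidates that share at least $\varepsilon m/4$ points with some small group. In the best matching, groups that are not small contribute at most $\varepsilon nm/4$ correct points. So do overlaps smaller than $\varepsilon m/4$. On success, at least $\varepsilon n/2$ true candidates are therefore listed.

To bound this list, let $k=\lceil32/\varepsilon^2\rceil$ and note that $k^2\le t$. A group having such an overlap with $k$ candidates has at least

$$k\varepsilon m/4-k^2M/2\ge8m/\varepsilon-m/2>4m/\varepsilon$$

points. Each small group thus accounts for at most $32/\varepsilon^2$ candidates.

**Recovering the assignment.** Retain the labels carried by at least $\varepsilon n/4$ listed candidates. At most $128/\varepsilon^3$ labels are retained. Since $2Q/t\le\varepsilon/4$, the correct label is among them on success.

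Let $\psi$ have $\nu$ variables. Repeat the algorithm $O(\log\nu)$ times and keep the labels retained in more than half the runs. At most $256/\varepsilon^3\le Q/2$ labels remain, and they include the correct one with probability at least $1-1/(3\nu)$.

We finish by pruning prefixes, an idea from the study of membership-comparable sets [15]. Start with the empty string. Extend each current string by 0 and by 1, and use the procedure above to reduce the resulting list to at most $Q/2$ strings. After $\nu$ rounds, test the surviving assignments.

This finds the satisfying assignment of any uniquely satisfiable formula in randomized polynomial time. By the Valiant–Vazirani theorem [16], such an algorithm implies NP = RP. ∎

## Appendix D. Proof of Theorem 2

The algorithm combines thresholding [17], growth by projection onto the current span [18], and enumeration of Maurey-type samples as in [19]. The work lies in bounding the number of guesses.

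**Normalization.** Fix $x\in\mathcal X^i$. By trying powers of two, we may assume that we know $r\in[r_i/2,r_i]$. Replace $K$ by $4K$ and divide all points by $r$. Let $\mathcal Y$ be the set of data points other than $x$, and put $\mathcal Z=\mathcal X^i\setminus\{x\}$. Then

$$\|v\|\le\max_{y\in\mathcal Z}|\langle y,v\rangle|\qquad(v\in S_i),\tag{6}$$

and $\|P_{S_i}y\|\le K$ for $y\in\mathcal Y\setminus\mathcal Z$.

Join $y,y'\in\mathcal Y$ if $|\langle y,y'\rangle|>K$. The set $\mathcal Z$ is a union of components of this graph. Put $\Gamma(y,y')=\langle y,y'\rangle$ for points in different components, and $\Gamma(y,y')=0$ otherwise, so that $|\Gamma|\le K$. Set

$$L=\sqrt{2\log(2eN)},\quad\beta=4KL,\quad\eta=\frac1{288K^2},\quad s=\left\lceil\frac{K^2L^2}{\eta^2}\right\rceil.$$

We use a consequence of Hoeffding's inequality and the union bound. If $Z_1,\dots,Z_N$ are linear combinations of independent random signs, each with variance at most $\sigma^2$, then

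$$\big(\mathbb E\max_lZ_l^2\big)^{1/2}\le L\sigma.\tag{7}$$

**The algorithm.** For $B\subseteq\mathcal Y$, write $V(B)=\operatorname{span}(B\cup\{x\})$. To *close* $B$, repeatedly add every component that meets $B$ and every $y\in\mathcal Y$ with $\|P_{V(B)}y\|>K$. Closing a subset of $\mathcal Z$ keeps it inside $\mathcal Z$.

Start with the closure of the empty set. If $x\in\operatorname{span}B$, output its representation in a basis chosen from $B$ and stop. Otherwise, let $w$ be the normalized residual of $x$ with respect to $\operatorname{span}B$. Since $B$ is closed,

$$|\langle y,w\rangle|\le K\qquad(y\in\mathcal Y).\tag{8}$$

Make one of the following moves, then close $B$ and repeat.

- **Move I.** Guess a point and add it.
- **Move II.** Guess $s$ pairs $(\sigma_l,y_l)\in\{-1,0,1\}\times\mathcal Y$. Add every $y$ satisfying
$$\Big|\langle y,w\rangle-\frac1s\sum_{l=1}^s\sigma_l\Gamma(y,y_l)\Big|>\eta.\tag{9}$$

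Enumerate all runs with at most $81K^4L^2+1$ moves of type I and $288K^3$ of type II. There are $N^{O(K^9\log N)}$ runs. It remains to find one that terminates inside $\mathcal Z$.

**A good run.** If some component $G\subseteq\mathcal Z\setminus B$ has $\|P_{\operatorname{span}G}w\|\ge1/\beta$, use Move I to add a point of $G$.

Otherwise, write $w=\sum_{y\in\mathcal Z}c_yy$ with $\|c\|_1\le1$, and set $c_y=0$ outside $\mathcal Z$. For each component put $z_G=\sum_{y\in G}c_yy$ and $\ell_G=\sum_{y\in G}|c_y|$. Then

$$\langle y,z_G\rangle=\langle y,w\rangle-\sum_{y'}c_{y'}\Gamma(y,y')\qquad(y\in G).\tag{10}$$

Sample $(\operatorname{sign}c_y,y)$ with probability $|c_y|$, using sign zero with the remaining probability. By Hoeffding's inequality and the union bound, some sample of size $s$ approximates the sum in (10) to within $\eta$ for every $y\in\mathcal Y$. Use it in Move II. Since $z_G=0$ outside $\mathcal Z$, no point outside $\mathcal Z$ satisfies (9).

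**Counting moves of type I.** Let $B_k,V_k,w_k$ denote the state after $k$ moves. For each nonterminal move of type I from state $k$, let $f_k$ be the normalization of

$$w_{k+1}-\langle w_{k+1},w_k\rangle w_k.$$

This vector has norm $\|P_{\operatorname{span}B_{k+1}}w_k\|\ge1/\beta$. By (8), $|\langle y,f_k\rangle|\le2K\beta$ for all $y\in\mathcal Y$. Moreover $f_k\in V_{k+1}\cap V_k^\perp$, so the $f_k$ are orthonormal.

Points of $B_0$ are orthogonal to every $f_k$. For any other $y\in\mathcal Z$, let $\tau$ be the last index with $y\notin B_\tau$. Then $\langle y,f_k\rangle=0$ for $k>\tau$, and

$$\sum_{k<\tau}\langle y,f_k\rangle^2\le\|P_{V_\tau}y\|^2\le K^2.$$

Apply (6) and (7) to the sum of the $f_k$ with random signs, bounding the term $k=\tau$ separately. If there are $q$ such vectors, this gives $\sqrt q\le2K\beta+KL\le9K^2L$. Hence there are at most $81K^4L^2+1$ moves of type I.

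**Counting moves of type II.** At such a move, for each component $G\subseteq\mathcal Z\setminus B$, let $v_G=\sum_{y\in G}\gamma_yy$, where $\gamma$ minimizes $\|w-v_G\|^2+\|\gamma\|_1$. The optimality conditions give

$$|\langle y,w-v_G\rangle|\le\tfrac12\quad(y\in G),\qquad\|\gamma\|_1=2\langle v_G,w-v_G\rangle\le\frac{2\|v_G\|}\beta.\tag{11}$$

The last inequality uses $\|P_{\operatorname{span}G}w\|<1/\beta$. Consequently, $|\langle y,v_G\rangle|$ is at most $3K/2$ for $y\in G$, and at most $2K\|v_G\|/\beta$ for $y\notin G$.

Consider any family of these vectors on distinct components, possibly from different moves, and let $\Lambda=\sum_G\|v_G\|^2$. Applying (6) and (7) to their sum with random signs gives

$$\sqrt\Lambda\le\frac{3K}2+\frac{2KL}\beta\sqrt\Lambda,\qquad\text{so}\qquad\Lambda\le9K^2.\tag{12}$$

Now fix one move. Let $\mathcal F$ consist of the components outside $B$ that contain a point satisfying (9). By (8) and (10), $\|z_G\|^2\le2K\ell_G$ for every $G$. For components outside $B$ that are not in $\mathcal F$, the failure of (9) gives $\|z_G\|^2\le2\eta\ell_G$. Since $w\perp B$, equations (11) and (12) yield

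$$1=\sum_{G\subseteq\mathcal Z\setminus B}\langle w,z_G\rangle\le\frac12+3K\sqrt{2\eta}+\sqrt{2K}\Big(\sum_{G\in\mathcal F}\|v_G\|^2\Big)^{1/2}.$$

The middle term equals $1/4$, so $\sum_{G\in\mathcal F}\|v_G\|^2\ge1/(32K)$. The components in $\mathcal F$ enter $B$ and are not counted again. By (12), there are at most $288K^3$ such moves.

Every move enlarges $B$ within $\mathcal Z$, and $\mathcal Z$ spans $S_i$. The good run therefore terminates within the stated limits. Its output is subspace preserving and uses at most $d_i$ independent points. The sparsest entry of the list thus also uses at most $d_i$ points, which proves the last assertion. ∎
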